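# The Largest Bias of Bootstrapping With Replacement: An Exact Formula for Three Periods and the Sharp Order for Monotone Aggregates of Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative distribution function (CDF) of demand over $m$ periods is often estimated by resampling, with replacement, from $n$ observed periods. For independent and identically distributed demand, Boylan and Babai showed that the largest absolute bias is $1/(4n)$ when $m=2$, and described the corresponding problem for $m\ge3$ as intractable.

We solve the case $m=3$ in closed form for every $n\ge3$, and characterize the distributions that attain the maximum and the minimum. We then treat all $2\le m\le n$ for the class of monotone aggregates of demand, which includes total demand, discounted demand and peak backlog. The largest bias over this class is of exact order $\min\{1,\,m\sqrt{\log m}/n\}$. The upper bound is explicit, and it also bounds the gap between the estimates with and without replacement on every individual history. It follows that resampling with replacement is uniformly consistent over the class if and only if $m\sqrt{\log m}/n\to0$, whereas $m/n\to0$ suffices without replacement. Exact constants for $m\ge4$ are not determined.

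**Keywords:** *Bootstrapping, bias, lead-time demand, monotone events, isotonic regression*

## 1 Introduction

This paper asks how large the bias of a resampled CDF estimate can be when nothing is known about the demand distribution. We describe the problem, review earlier work, and list the results.

### 1.1 Background

A distribution-free way to estimate lead-time demand is to draw $m$ periods at random from the demand history and add their demands (Fricker and Goodhart (2000), Willemain et al. (2004)). If the draws are made with replacement, one observation may stand in for several independent periods. This biases the estimated CDF, and hence the estimated service level.

The same resamples can be used for other quantities, such as the peak backlog under a fixed schedule of deliveries. Like the total, this quantity cannot fall when the demand in one period rises. That property is all that our upper bounds require.

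### 1.2 Literature Review

Boylan and Babai (2022) expressed the bias as a sum over integer partitions of $m$. Their Proposition 2 gives the sharp bound $1/(4n)$ for $m=2$, with conditions for equality. For longer lead times they reported numerical examples of the extreme bias.

For arbitrary events, sampling with and without replacement differ by at most the probability of a repeated draw, which is at most $m(m-1)/(2n)$. This order cannot be improved when $m^2\le n$ (Freedman (1977), Diaconis and Freedman (1980)). Bounds linear in $m/n$ are known for populations with few distinct values, with constants that grow with the number of values (Stam (1978), Diaconis and Freedman (1980)). Bobkov (2004) considered half-spaces under moment assumptions. The closest result we know for monotone events is Lemma 11 of a recent preprint on the Erdős matching conjecture (arXiv:2612.23446). It shows that, in the asymptotic regime needed there, the two sampling schemes give asymptotically equal probabilities to decreasing sets. Our Propositions 2 and 3 give the optimal rate for this comparison for all $m$ and $n$.

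The three-period problem is an optimization over the common law of independent variables. Problems of this kind, for the probability of a single linear inequality, were studied by Bellec and Fritz (2024) and Zaytsev and Bellec (2026). The bias is a signed combination of three such probabilities.

For general $m$, we use the description of isotonic regression by the cycles of a random permutation. It goes back to Sparre Andersen and Spitzer, and we use the forms given by Abramson and Pitman (2011) and Soloff et al. (2019). Our lower bound uses the chi-square statistic for trend of Chacko (1966). Groeneboom and Pyke (1983) showed that its continuous analogue is asymptotically normal, with logarithmic centring and variance. The coupling used in the lower bound is in the spirit of Hoeffding (1963).

### 1.3 Findings

For discrete independent and identically distributed (i.i.d.) demand and $2\le m\le n$, the contributions are as follows.

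1. For $m=3$, the maximum and minimum bias are found in closed form, with necessary and sufficient conditions for total demand to attain them. The same bounds hold for every monotone aggregate.

2. For every $m$, the estimates with and without replacement differ by at most $2m\sqrt{\log m}/n$, for every monotone aggregate and every history.

3. Over the class of monotone aggregates, the largest bias has order $\min\{1,m\sqrt{\log m}/n\}$. When $m\to\infty$ and $m\sqrt{\log m}/n\to0$, the upper and lower bounds are asymptotically within a factor of $1.54$.

4. There are sequences of lead times for which resampling without replacement is uniformly consistent over this class and resampling with replacement is not.

The first finding is exact for total demand itself. The lower bounds in the third and fourth concern the whole class, and we do not claim that the logarithm is needed for total demand.

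## 2 Bias of Resampled Estimates for Three Periods

This section sets out the notation and gives the exact solution for $m=3$.

### 2.1 Assumptions and Notations

Unless stated otherwise, the demands $d_1,\dots,d_n$ are i.i.d. non-negative integers with probability mass function $f$, and $2\le m\le n$. The CDF of $d_1+\dots+d_j$ is denoted by $F_j$. Logarithms are natural.

A *monotone aggregate* is a real function $T(x_1,\dots,x_m)$ that is non-decreasing in each argument. It need not be symmetric. Examples are the total $\sum_jx_j$, a discounted total, and the peak backlog $\max_j(x_1+\dots+x_j-R_j)$ for fixed cumulative receipts $R_j$.

Let $I_1,\dots,I_m$ be drawn uniformly from $\{1,\dots,n\}$ with replacement, and $J_1,\dots,J_m$ without replacement. We write:

- $F_T(y)=\mathbb P(T(d_1,\dots,d_m)\le y)$ for the population CDF;
- $\widehat F^{\rm R}_T(y)=\mathbb P(T(d_{I_1},\dots,d_{I_m})\le y\mid d_1,\dots,d_n)$ for the estimate with replacement;
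- $\widehat F^{\rm NR}_T(y)$ for the same expression with $J$ in place of $I$;
- $B_T(y)=\mathbb E\widehat F^{\rm R}_T(y)-F_T(y)$ for the bias;
- $\beta_m(n)$ for the supremum of $|B_T(y)|$ over all $f$, all monotone $T$ and all $y$;
- $\tau=m\sqrt{\log m}/n$.

The estimate $\widehat F^{\rm NR}_T(y)$ is unbiased. Approximating either estimate by finitely many resamples does not change its expectation.

### 2.2 Maximum and Minimum Bias

Define
$$
b_n=\frac{9(n-1)(2n-1)(7n-3)+\sqrt3\,(3n-1)^3}{36\,n^2(3n-2)^2}, \tag{1}
$$
$$
u^*=\frac{6(n-1)+\sqrt3\,(3n-1)}{6(3n-2)},\qquad r^*=\frac{n-1}{2(3n-2)}.
$$
These satisfy $0<r^*<u^*<1$.

**Proposition 1.** *Let $m=3$ and $n\ge3$. Then $|B_T(y)|\le b_n$ for every $f$, every monotone aggregate $T$ and every $y$.*

*Let $T$ be total demand and let $y\ge0$ be an integer. The bias equals $b_n$ if and only if $F_1(\lfloor y/3\rfloor)=u^*$ and every $z>y/3$ with $f(z)>0$ satisfies*
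$$
F_1(\lfloor (y-z)/2\rfloor)=r^*,\qquad F_2(y-z)=(r^*)^2. \tag{2}
$$
*The bias equals $-b_n$ if and only if $1-F_1(\lfloor y/3\rfloor)=u^*$ and every $z\le y/3$ with $f(z)>0$ satisfies*
$$
1-F_1(\lfloor (y-z)/2\rfloor)=r^*,\qquad 1-F_2(y-z)=(r^*)^2. \tag{3}
$$
*For every $y\ge3$, the maximum is attained by placing masses $r^*,\ u^*-r^*,\ 1-u^*$ on $0,\ 1,\ y$, respectively. For every $y\ge7$, the minimum is attained by placing these masses on $\lfloor y/2\rfloor+1,\ \lfloor y/3\rfloor+1,\ 0$, respectively. In particular, $\beta_3(n)=b_n$.*

Appendix A contains the proof.

A maximizing pattern thus mixes zeros, small orders and large orders. As $n\to\infty$,
$$
n\,b_n\to\frac{14+3\sqrt3}{36}=0.5332\ldots,
$$
which is more than twice the two-period constant. Table 1 gives some values.

**Table 1:** Largest absolute bias for two and three periods

| $n$ | $1/(4n)$ | $b_n$ | $r^*$ | $u^*$ |
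|---|---|---|---|---|
| 5 | 5.00% | 9.94% | 0.1538 | 0.6186 |
| 10 | 2.50% | 5.15% | 0.1607 | 0.6204 |
| 20 | 1.25% | 2.62% | 0.1638 | 0.6212 |
| 50 | 0.50% | 1.06% | 0.1655 | 0.6217 |

The two-period bound of Boylan and Babai also extends to monotone aggregates. With $t=\mathbb P(T(d_1,d_1)\le y)$, we have $nB_T(y)=t-F_T(y)$. Monotonicity gives $t^2\le F_T(y)\le1-(1-t)^2$, so $\beta_2(n)=1/(4n)$.

## 3 Bias of Resampled Estimates for Any Number of Periods

We first compare the two estimates on a fixed history. We then show that the resulting bias bound has the right order, and draw a consequence for mean square error.

### 3.1 Resampling with Replacement: Upper Bound

**Proposition 2.** *Let $2\le m\le n$, and let $d_1,\dots,d_n$ be any fixed history. Let $T$ be a monotone aggregate, let $y$ be real, and put $p=\widehat F_T^{\rm R}(y)$. For every real $M>1$,*
$$
\big|\widehat F_T^{\rm R}(y)-\widehat F_T^{\rm NR}(y)\big|\le\frac Q2+\sqrt{Q\,p(1-p)+\frac{Q^2}4}+\frac{m(m-1)}{nM}, \tag{4}
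$$
*where*
$$
Q=\frac{m(m-1)\log M}{2(n-1)(n-m+1)}.
$$
*Moreover,*
$$
\big|\widehat F_T^{\rm R}(y)-\widehat F_T^{\rm NR}(y)\big|\le2\tau. \tag{5}
$$

Appendix B contains the proof.

The bound (4) can be computed from the bootstrap output, and it tightens as the estimated service level $p$ approaches one. Taking expectations in (5) gives $|B_T(y)|\le2\tau$. This remains true for exchangeable demands, because $\widehat F_T^{\rm NR}(y)$ is then still unbiased.

### 3.2 Resampling with Replacement: Sharp Order of the Bias

**Proposition 3.** *There is an absolute constant $c_0>0$ such that, for all $2\le m\le n$,*
$$
c_0\min\{1,\tau\}\le\beta_m(n)\le\min\{1,2\tau\}. \tag{6}
$$
*If $m\to\infty$ and $\tau\to0$, then*
$$
\Big(\frac1{\sqrt{6\pi}}-o(1)\Big)\tau\le\beta_m(n)\le\Big(\frac1{\sqrt8}+o(1)\Big)\tau. \tag{7}
$$
*For total demand alone, the largest bias is at least $m/(16n)$ for all $2\le m\le n$.*

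Appendix C contains the proof.

The constants in (7) are approximately $0.230$ and $0.354$. The logarithm has a simple explanation. A monotone aggregate can behave like a chi-square statistic with about $\log m$ degrees of freedom. Replacement inflates its mean by a fraction of about $m/n$, while its standard deviation has order $\sqrt{\log m}$.

### 3.3 Consequences for Mean Square Error

Call an estimate *uniformly consistent* along a sequence of pairs $(m,n)$ if its mean square error tends to zero uniformly over $f$, monotone $T$ and $y$.

**Corollary.** *Resampling with replacement is uniformly consistent if and only if $m\sqrt{\log m}/n\to0$. Resampling without replacement is uniformly consistent whenever $m/n\to0$.*

To see this, note that $\widehat F_T^{\rm NR}(y)$ is an average, over orderings of the history, of means of $\lfloor n/m\rfloor$ independent indicators (Hoeffding (1963)). Its mean square error is therefore at most $1/(4\lfloor n/m\rfloor)$. By (5), the root mean square errors of the two estimates differ by at most $2\tau$, so $\tau\to0$ is sufficient with replacement. It is necessary by (6), since mean square error is at least the squared bias.

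For example, if $m=\lfloor n/\sqrt{\log n}\rfloor$, only the estimate without replacement is uniformly consistent.

## 4 Conclusions

For i.i.d. demand and a lead time of three periods, the largest bias of resampling with replacement is given by (1), and three demand values suffice to attain it. For any lead time $m\le n$, the largest bias over monotone aggregates has order $\min\{1,m\sqrt{\log m}/n\}$. The exact extremes for $m\ge4$ are not determined here, and a gap remains between the two constants in (7).

## Appendix A: Proof of Proposition 1 - Extreme bias for three periods

**Reduction.** Call a set *decreasing* if it is closed under lowering any coordinate. Average the indicator of $\{T\le y\}$ over the six permutations of its arguments. Both the resampled triple and the i.i.d. triple are exchangeable, so the bias is unchanged. The averaged function is a mixture of the indicators of its level sets, which are symmetric and decreasing. It therefore suffices to treat such sets.

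Write $d_i=q(U_i)$, where $q$ is the quantile function and the $U_i$ are independent and uniform on $(0,1)$. We obtain a symmetric decreasing set $A\subset(0,1)^3$, whose bias we call $B$. Taking the complement and reflecting $u\mapsto1-u$ gives another such set, with bias $-B$. So we need only prove $B\le b_n$.

Put $a=3(n-1)$ and $b=a+1$. All three resampled indices coincide with probability $1/n^2$, and exactly two coincide with probability $a/n^2$. Hence
$$
n^2B=\mathbb P((U_1,U_1,U_1)\in A)+a\,\mathbb P((U_1,U_1,U_2)\in A)-b\,\mathbb P((U_1,U_2,U_3)\in A).
$$

**Conditioning on the largest coordinate.** With $|\cdot|$ denoting Lebesgue measure, define
$$
r(w)=|\{x<w:(w,x,x)\in A\}|,\qquad s(w)=|\{x<w:(w,w,x)\in A\}|,
$$
$$
v(w)=|\{(x,x')\in(0,w)^2:(w,x,x')\in A\}|.
$$
Then $n^2B=\int_0^1L(w)\,dw$, where
$$
L(w)=\mathbb 1\{(w,w,w)\in A\}+a(r+s)-3bv.
$$
Since $A$ is decreasing, $0\le s\le r\le w$. The set defining $v$ contains $(0,r)^2$, $(0,s)\times(0,w)$ and $(0,w)\times(0,s)$. Therefore
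$$
v\ge r^2+2s(w-r). \tag{8}
$$

Let $t=\sup\{w:(w,w,w)\in A\}$, with $t=0$ if the set is empty. For $w<t$,
$$
L(w)=\varphi(w):=1+2aw-3bw^2.
$$
For $w>t$, inequality (8) gives
$$
L(w)\le a(r+s)-3b\{r^2+2s(w-r)\}.
$$
The right side is affine in $s\in[0,r]$, so we examine the two endpoints.

- At $s=0$, it equals $ar-3br^2$. This is at most $c:=a^2/(12b)$, with equality only at $r=a/(6b)=r^*$.
- At $s=r$, it equals $2ar+3br^2-6brw$. This is convex in $r\in[0,w]$, so it is at most $\max\{0,\varphi(w)-1\}$.

**Pointwise bounds.** Completing the square gives
$$
\varphi(w)-c=3b\{\delta^2-(w-w_0)^2\},\qquad w_0=\frac a{3b},\quad\delta=\frac{\sqrt3(a+2)}{6b},
$$
and $w_0+\delta=u^*$. Also, $\varphi(0)=1$ and $\varphi(r^*)=1+ar^*+c$. By concavity, $\varphi>0$ on $[0,u^*]$, $\varphi>c$ on $[r^*,u^*)$, and $\varphi<c$ on $(u^*,1]$.

Suppose $t<w<u^*$. The endpoint value at $s=r$ is less than $\varphi(w)$. The value at $s=0$ is at most $aw-3bw^2$ if $w\le r^*$, and at most $c$ otherwise, so it too is less than $\varphi(w)$. Thus, ignoring the single point $t$, we have $L\le\varphi$ on $(0,u^*)$, with equality exactly when $w<t$.

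Now suppose $w>u^*$. If $w<t$, then $L(w)=\varphi(w)<c$. If $w>t$, the endpoint value at $s=r$ is less than $c$. Hence $L(w)\le c$, with equality exactly when $s=0$, $r=r^*$ and $v=(r^*)^2$.

Integration gives
$$
n^2B\le c+\int_0^{u^*}(\varphi-c)\,dw=c+3b\delta^2w_0-bw_0^3+2b\delta^3
=\frac{a(2a+3)(7a+12)+3\sqrt3(a+2)^3}{108\,b^2}.
$$
Substituting $a=3(n-1)$ shows that the last expression is $n^2b_n$. Equality holds exactly when
$$
t=u^*,\quad\text{and}\quad s=0,\ \ r=r^*,\ \ v=(r^*)^2\ \text{ for almost every }w>u^*. \tag{9}
$$

**Equality for total demand.** Here $t=F_1(\lfloor y/3\rfloor)$. For $w>t$, put $z=q(w)>y/3$. Each such $z$ with $f(z)>0$ corresponds to an interval of $w$ of positive length. Both $(y-z)/2$ and $y-2z$ are less than $z$, so
$$
r=F_1(\lfloor(y-z)/2\rfloor),\qquad s=F_1(y-2z),\qquad v\le F_2(y-z).
$$
If $s=0$, then almost surely no pair of demands with a member at least $z$ has total at most $y-z$. In that case $v=F_2(y-z)$, so (9) implies the stated conditions.

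Conversely, assume $t=u^*$ and (2). For $w>u^*$, inequality (8) gives
$$
(r^*)^2+2s(w-r^*)\le v\le(r^*)^2.
$$
This forces $s=0$ and $v=(r^*)^2$, which is (9).

This argument did not use non-negativity. Applying it to the demands $-d_i$ and the threshold $-y-1$ gives the conditions for the minimum.

The first example satisfies the conditions for the maximum directly, with $z=y$. For the second, $z=0$ is the only value to check. The conditions hold if
$$
\lfloor y/3\rfloor+1\le\lfloor y/2\rfloor\quad\text{and}\quad\lfloor y/2\rfloor+\lfloor y/3\rfloor+2\le y.
$$
These inequalities are immediate for $y\ge12$, and hold by inspection for $7\le y\le11$. $\square$

## Appendix B: Proof of Proposition 2 - Comparison on a fixed history

Let $\Pi$ denote Euclidean projection onto the cone of non-decreasing vectors in $\mathbb R^N$. As for any closed convex cone,
$$
\langle g,z\rangle\le\langle g,\Pi z\rangle\ \text{ for non-decreasing }g,\qquad
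\|\Pi z\|^2=\max_{g\text{ non-decreasing}}\{2\langle g,z\rangle-\|g\|^2\}. \tag{10}
$$
The coordinates of $\Pi z$ are the slopes of the greatest convex minorant of the partial sums of $z$. We use the following known results.

**Lemma.** *Let $Z$ be an exchangeable random vector in $\mathbb R^N$, with ties allowed.*

*(a) (Abramson and Pitman (2011), Theorem 1.) Take an independent uniform permutation of the $N$ coordinates. Replace each $Z_i$ by the mean of $Z$ over the cycle containing $i$, and sort into non-decreasing order. The result has the law of $\Pi Z$.*

*(b) (Soloff et al. (2019), Theorem 2.2 and Equation (3.1).) For measurable $\omega\ge0$ and $\bar Z_\ell=(Z_1+\dots+Z_\ell)/\ell$,*
$$
\mathbb E\sum_{i=1}^N\omega((\Pi Z)_i)=\sum_{\ell=1}^N\mathbb E\,\omega(\bar Z_\ell).
$$

**One draw at a time.** Sort the history so that $d_1\le\dots\le d_n$. The function
$$
h(i_1,\dots,i_m)=\mathbb 1\{T(d_{i_1},\dots,d_{i_m})>y\}
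$$
is then non-decreasing in each index. We bound $\mathbb Eh(J)-\mathbb Eh(I)$ from above. The opposite inequality follows by using $1-h$ and reversing the order of the indices.

For $0\le k\le m$, let
$$
h_k(i_1,\dots,i_k)=\mathbb E\,h(i_1,\dots,i_k,I_{k+1},\dots,I_m),
$$
so that $h_0=1-p$. Fix $0<\lambda\le1$ and put $\psi(x)=x+\lambda x(1-x)$. This function increases from $0$ to $1$ on $[0,1]$, with Lipschitz constant $1+\lambda$.

Fix $k<m$ and condition on $J_1,\dots,J_k$. Put
$$
x_0=h_k(J_1,\dots,J_k),\qquad g_i=h_{k+1}(J_1,\dots,J_k,i)-x_0,\qquad D_i=\psi(x_0+g_i)-\psi(x_0).
$$
The vector $D$ is non-decreasing, and $|D_i|\le\min\{1,(1+\lambda)|g_i|\}$. Since $\sum_ig_i=0$ and $\psi$ is quadratic, $\sum_iD_i=-\lambda\sum_ig_i^2$.

The conditional probability that $J_{k+1}=i$ is $(1+Z_i)/n$, where
$$
Z_i=\frac n{n-k}\,\mathbb 1\{i\notin\{J_1,\dots,J_k\}\}-1.
$$
By (10),
$$
\mathbb E[D_{J_{k+1}}\mid J_1,\dots,J_k]\le\frac1n\sum_i\{D_i(\Pi Z)_i-\lambda g_i^2\}\le\frac1n\sum_i\omega((\Pi Z)_i), \tag{11}
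$$
where
$$
\omega(x)=\min\Big\{|x|,\ \frac{(1+\lambda)^2x^2}{4\lambda}\Big\}.
$$

**Averaging.** Unconditionally, $Z$ is exchangeable and its coordinates sum to zero. We have $\mathbb E|Z_1|=2k/n$ and $\mathbb EZ_1^2=k/(n-k)$. Therefore
$$
\mathbb E|\bar Z_\ell|\le\frac{2k}n,\qquad
\mathbb E\bar Z_\ell^2=\frac{kn}{(n-k)(n-1)}\Big(\frac1\ell-\frac1n\Big).
$$
Apply part (b) of the Lemma to (11), using the first estimate for $\ell\le n/M$ and the second for $\ell>n/M$. With $j=\lfloor n/M\rfloor+1\le n$, we have $j(n-j+1)\ge n$, and so
$$
\sum_{\ell=j}^n\Big(\frac1\ell-\frac1n\Big)\le\frac1j+\log\frac nj-\frac{n-j+1}n\le\log M.
$$
It follows that
$$
\mathbb ED_{J_{k+1}}\le\frac{2k}{nM}+\frac{(1+\lambda)^2}{4\lambda}\,\frac{k\log M}{(n-k)(n-1)}.
$$
Sum over $k=0,\dots,m-1$. The left side telescopes to $\mathbb E\psi(h(J))-\psi(h_0)$. Since $\psi(h)=h$,
$$
\mathbb Eh(J)-h_0\le\lambda p(1-p)+\frac{(1+\lambda)^2}{4\lambda}Q+\frac{m(m-1)}{nM}.
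$$
The choice $\lambda=\sqrt{Q/(Q+4p(1-p))}$ gives (4).

**The simplified bound.** For $m=2$, the difference is at most $\mathbb P(I_1=I_2)=1/n\le2\tau$. For $m\ge3$, we may assume $\tau<1/2$, and then $n>2m$. Take $M=m$, so that $Q\le\tau^2$. The first two terms of (4) total at most
$$
\tfrac12\big(Q+\sqrt{Q+Q^2}\big)\le\tau,
$$
and the last is $(m-1)/n\le\tau$. This proves (5). $\square$

## Appendix C: Proof of Proposition 3 - Sharp order of the bias

The upper bound in (6) follows from (5). For the upper bound in (7), take $M=m$ in (4). Then $Q=(1/2+o(1))\tau^2$, $p(1-p)\le1/4$, and $(m-1)/n=o(\tau)$. It remains to prove the lower bounds. Throughout, $\varepsilon=(m-1)/n<1$.

**Step 1: total demand.** Let $f(0)=\theta=1-1/m$, $f(1)=1/m$ and $y=0$. Let $K$ be the number of distinct resampled indices. Bernoulli's inequality gives
$$
B_T(0)=\mathbb E\theta^K-\theta^m\ge\theta^m\,\frac{\mathbb E(m-K)}{m-1}.
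$$
Here $\theta^m\ge1/4$, and
$$
\mathbb E(m-K)=\sum_{j=0}^{m-1}\{1-(1-1/n)^j\}\ge\sum_{j=0}^{m-1}\frac j{2n}=\frac{m(m-1)}{4n}.
$$
Hence
$$
\beta_m(n)\ge B_T(0)\ge\frac m{16n}. \tag{12}
$$

**Step 2: a monotone chi-square statistic.** Let $2\le M\le m$ be an integer, and let demand be uniform on $\{0,\dots,M-1\}$. For $x=(x_1,\dots,x_m)$, let $N(x)\in\mathbb R^M$ count the occurrences of each value, with larger values counted as $M-1$. Define
$$
T(x)=\frac Mm\Big\|\Pi\Big(N(x)-\frac mM\mathbf 1\Big)\Big\|^2.
$$
For non-decreasing $g$, the inner product $\langle g,N(x)\rangle$ is non-decreasing in each $x_j$. By (10), $T$ is a monotone aggregate.

List the multiplicities of the distinct indices among $I_1,\dots,I_m$, pad the list with zeros to length $m$, and permute it uniformly. Call the result $W_1,\dots,W_m$. Let $X_1,\dots,X_m$ be i.i.d. demands, independent of $W$. Taking $W_i$ copies of each $X_i$ reproduces the unconditional law of the resampled multiset.

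The count vectors of the i.i.d. sample and of the resample are both exchangeable, so part (a) of the Lemma applies to each. Let $C_1,\dots,C_{k+1}$ be the cycles of an independent uniform permutation of $\{0,\dots,M-1\}$. Put
$$
\kappa_{ij}=\sum_{l=1}^{k+1}\frac M{|C_l|}\,\mathbb 1\{X_i\in C_l,\ X_j\in C_l\}-1.
$$
The laws of $T$ under i.i.d. sampling and under resampling are, respectively, those of
$$
S=\frac1m\sum_{i,j}\kappa_{ij},\qquad S^*=\frac1m\sum_{i,j}W_iW_j\kappa_{ij}.
$$
These are Pearson's statistics for the cells $C_1,\dots,C_{k+1}$.

**Step 3: moments.** The variable $k$ is distributed as a sum of independent Bernoulli variables with means $1/2,\dots,1/M$. Thus
$$
\mu:=\mathbb Ek=\sum_{i=2}^M\frac1i,\qquad\operatorname{Var}k\le\mu.
$$
Given the cycles, $\kappa_{12}$ has mean zero conditionally on either $X_1$ or $X_2$. Consequently, the variables $\kappa_{ii}-k$ and $\kappa_{ij}$, for $i<j$, are centred and mutually uncorrelated. Still given the cycles, $\mathbb E\kappa_{12}^2=k$. Also, $\operatorname{Var}\kappa_{11}\le Mk\le mk$, since $0\le\kappa_{11}\le M$. Unconditionally, therefore,
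$$
\mathbb ES=\mu,\qquad\operatorname{Var}S\le4\mu. \tag{13}
$$

Write $(x)_j$ for the falling factorial. We have $\sum_iW_i=m$ and
$$
\mathbb E\sum_i(W_i)_j=\frac{(m)_j}{n^{j-1}}\le m\varepsilon^{j-1},
$$
with equality for $j=2$. By exchangeability, $\mathbb EW_i^2-1=\varepsilon$, and $\mathbb EW_iW_j-1=-\varepsilon/(m-1)$ for $i\ne j$.

Put $\Delta=S^*-S$. Its expectation given $X$ and the cycles is $\varepsilon R$, where
$$
R=\frac1m\sum_i\kappa_{ii}-\frac1{m(m-1)}\sum_{i\ne j}\kappa_{ij},\qquad
\mathbb ER=\mu,\quad\operatorname{Var}R\le3\mu. \tag{14}
$$

Next let $V=\sum_i(W_i^2-1)$. This is twice the number of coinciding pairs among $I_1,\dots,I_m$. The coincidence events are pairwise independent, so
$$
\mathbb EV=m\varepsilon,\qquad\mathbb EV^2\le m^2\varepsilon^2+2m\varepsilon.
$$
The identity $(x^2-1)^2=(x)_4+6(x)_3+5(x)_2-(x-1)$ gives $\mathbb E\sum_i(W_i^2-1)^2\le12m\varepsilon$. Moreover, $\sum_{i,j}(W_iW_j-1)^2=2mV+V^2$. By the orthogonality noted above,
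$$
\mathbb E[\Delta^2\mid W,\text{cycles}]\le\frac{k^2V^2}{m^2}+\frac km\sum_i(W_i^2-1)^2+\frac{2k}{m^2}(2mV+V^2).
$$
Averaging over $W$, and using $k\le m$, $m\ge2$ and $\varepsilon<1$, bounds this by $\varepsilon^2k^2+22\varepsilon k$. Hence
$$
\mathbb E\Delta^2\le\varepsilon^2\mu^2+23\varepsilon\mu. \tag{15}
$$

**Step 4: from moments to bias.** Put $Y=(S-\mu)/\sqrt\mu$ and $Y^*=(S^*-\mu)/\sqrt\mu$. Let $G$ be the CDF of a smooth, compactly supported density. Then
$$
\mathbb EG(Y^*)-\mathbb EG(Y)=-\int G'(x)\,B_T(\mu+x\sqrt\mu)\,dx\le\beta_m(n).
$$
On the other hand, Taylor's theorem, (14) and (15) give
$$
\mathbb EG(Y^*)-\mathbb EG(Y)\ge\varepsilon\sqrt\mu\;\mathbb EG'(Y)-\sqrt3\,\varepsilon\|G'\|_\infty-\tfrac12\|G''\|_\infty(\varepsilon^2\mu+23\varepsilon).
$$
Thus, with $C_G$ depending only on $G$,
$$
\beta_m(n)\ge\varepsilon\sqrt\mu\,\Big\{\mathbb EG'(Y)-C_G\big(\mu^{-1/2}+\varepsilon\sqrt\mu\big)\Big\}. \tag{16}
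$$

**Step 5: the lower bound in (6).** Fix $G$ with $G'\ge1/10$ on $[-4,4]$. By (13) and Chebyshev's inequality, $\mathbb EG'(Y)\ge3/40$. So there are absolute constants $\mu_0\ge1$ and $\eta>0$ such that
$$
\beta_m(n)\ge\varepsilon\sqrt\mu/20\quad\text{whenever }\mu\ge\mu_0\text{ and }\varepsilon\sqrt\mu\le\eta.
$$
Choose the largest $M\in\{1,\dots,m\}$ for which $\varepsilon\sqrt\mu\le\eta$, where $\mu=0$ if $M=1$. Use the last display if $\mu\ge\mu_0$, and (12) otherwise. In both cases,
$$
\beta_m(n)\ge c_1\varepsilon\sqrt{\mu+1}
$$
for an absolute constant $c_1>0$.

If $M=m$, then $\mu+1\ge\log m$, so $\varepsilon\sqrt{\mu+1}\ge\tau/2$. If $M<m$, maximality gives $\varepsilon\sqrt{\mu+1}>\eta$. This proves (6).

**Step 6: the lower bound in (7).** Take $M=\lfloor m/(\log m)^4\rfloor$. Then $\mu\sim\log m$ and $\varepsilon\sqrt\mu\sim\tau\to0$.

Given the cycles, $S=\|m^{-1/2}\sum_i\xi_i\|^2$. Here $\xi_i$ is the vector of centred cell indicators of $X_i$, each divided by the square root of its cell probability. The $\xi_i$ are i.i.d. and centred, with identity covariance on a subspace of dimension $k$. Since $\|\xi_i\|^2=\kappa_{ii}\le M$, we have $\mathbb E\|\xi_i\|^3\le k\sqrt M$.

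For such vectors, Bentkus (2003) bounds the error of normal approximation on convex sets by $Ck^{1/4}\,\mathbb E\|\xi_1\|^3/\sqrt m$, with $C$ absolute. The conditional Kolmogorov distance between $S$ and a $\chi^2_k$ variable is therefore at most $Ck^{5/4}/(\log m)^2$. This tends to zero in probability, because $k/\mu\to1$ in probability.

By Lindeberg's theorem, $(k-\mu)/\sqrt\mu$ converges in law to $N(0,1)$. Conditionally on $k$, the variable $(\chi_k^2-k)/\sqrt\mu$ is asymptotically $N(0,2)$. Hence $Y$ converges in law to $N(0,3)$, and (16) yields
$$
\liminf\frac{\beta_m(n)}\tau\ge\int G'(x)\,\frac{e^{-x^2/6}}{\sqrt{6\pi}}\,dx.
$$
Letting the density $G'$ concentrate at zero completes the proof. $\square$

## References

Abramson, J. and Pitman, J. (2011) Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* 20(5): 651-682. arXiv:1011.3262.

Bellec, P.C. and Fritz, T. (2024) Optimizing over iid distributions and the Beat the Average game. arXiv:2412.15179.

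Bentkus, V. (2003) On the dependence of the Berry-Esseen bound on dimension. *J. Statist. Plann. Inference* 113(2): 385-402.

Bobkov, S.G. (2004) Concentration of normalized sums and a central limit theorem for noncorrelated random variables. *Ann. Probab.* 32(4): 2884-2907.

Boylan, J.E. and Babai, M.Z. (2022) Estimating the cumulative distribution function of lead-time demand using bootstrapping with and without replacement. *Int. J. Prod. Econ.* 252: 108586.

Chacko, V.J. (1966) Modified chi-square test for ordered alternatives. *Sankhyā B* 28: 185-190.

Diaconis, P. and Freedman, D. (1980) Finite exchangeable sequences. *Ann. Probab.* 8(4): 745-764.

*The Erdős matching conjecture for large n* (2026) Preprint, arXiv:2612.23446.

Freedman, D. (1977) A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.* 72: 681.

Fricker, R.D. and Goodhart, C.A. (2000) Applying a bootstrap approach for setting reorder points in military supply systems. *Nav. Res. Log.* 47(6): 459-478.

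Groeneboom, P. and Pyke, R. (1983) Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11(2): 328-345.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58: 13-30.

Soloff, J.A., Guntuboyina, A. and Pitman, J. (2019) Distribution-free properties of isotonic regression. *Electron. J. Stat.* 13(2): 3243-3253. Numbering as in arXiv:1812.04249.

Stam, A.J. (1978) Distance between sampling with and without replacement. *Statist. Neerlandica* 32(2): 81-91.

Willemain, T.R., Smart, C.N. and Schwarz, H.F. (2004) A new approach to forecasting intermittent demand for service parts inventories. *Int. J. Forecasting* 20(3): 375-387.

Zaytsev, A. and Bellec, P.C. (2026) Flag algebras and the exact largest probability of a linear inequality between iid random variables. arXiv:2611.29223.
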